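\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exchangeable multivariate gamma distributions and\\
multifactor gamma distributions in large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
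A multivariate gamma distribution has Laplace transform $P^{-\lambda}$, where
$P$ is affine in each variable. This article determines all infinite
exchangeable sequences whose finite-dimensional margins are of this kind. Apart
from scale and shape, they are indexed by a number $p\in[0,1]$ and a measure of
mass $1-p$ on $[0,p]$, and they are all infinitely divisible. Moreover, a
symmetric polynomial outside this family can be extended to the polynomial of
an exchangeable gamma distribution of dimension $n$ and shape $\lambda$ only if
$n\leqslant C(1+\lambda)$, where $C$ depends on the polynomial. The linear order
cannot be improved in general. The classification and the bound also hold for
multifactor gamma distributions with a fixed ratio of shape parameters. Given a
sampler for the measure, the family can be simulated exactly at an expected
cost linear in the dimension.
\end{abstract}

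\section{Introduction}

Our purpose is to find the exchangeable multivariate gamma distributions that
exist in every dimension. We use the notation of Bernardoff and Puig \cite{BP}.
Let $[n]=\{1,\ldots,n\}$ and $\bt^T=\prod_{i\in T}\theta_i$. An \emph{affine
polynomial} is a real polynomial $P(\bt)=\sum_{T\subset[n]}p_T\bt^T$ with
$p_\varnothing=1$. For $\lambda>0$, the \emph{multivariate gamma distribution}
(mgd) $\bg_{(P,\lambda)}$, when it exists, is the distribution whose Laplace
transform (Lt) $\E\exp(-\sum\theta_iX_i)$ equals $P(\bt)^{-\lambda}$ near the
origin. Its margins are the gamma distributions $\gamma_{(p_i,\lambda)}$ of scale
$p_i$ and shape $\lambda$. After rescaling the coordinates, we assume throughout
that $p_i=1$ for all $i$.

The \emph{multifactor gamma distribution} (mfgd) of \cite{B16} has Lt
$P(\bt)^{-\lambda}\prod(1+\theta_i)^{-(\lambda_i-\lambda)}$, with
$\lambda_i\geqslant\lambda$. We need only the case
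$\lambda_1=\cdots=\lambda_n=(1+\kappa)\lambda$ with $\kappa\geqslant0$. We denote
this distribution by $\bg_{(P,\lambda,\kappa)}$. Its Lt is
\begin{equation}\label{Lt}
L(\bt)=P(\bt)^{-\lambda}\prod_{i=1}^n(1+\theta_i)^{-\kappa\lambda},
\end{equation}
and $\kappa=0$ gives the mgd. It is exchangeable exactly when $P$ is symmetric,
that is, when
\begin{equation}\label{sym}
P(\bt)=\sum_{T\subset[n]}s_{|T|}\bt^T,\qquad s_0=s_1=1.
\end{equation}

In a given dimension, infinite divisibility is decided by the following theorem
of Bernardoff \cite{B06}.

\begin{theorem}\label{thB}
Suppose that $p_{[n]}>0$, and put $\widetilde p_T=-p_{[n]\smallsetminus T}/p_{[n]}$.
The mgd $\bg_{(P,\lambda)}$ is infinitely divisible if and only if
$\widetilde p_i<0$ for all $i$ and
$\sum_{\mathcal T}(|\mathcal T|-1)!\prod_{T\in\mathcal T}\widetilde p_T\geqslant0$
for all $S\subset[n]$ with $|S|\geqslant2$, where $\mathcal T$ runs over the
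partitions of $S$.
\end{theorem}

Two symmetric examples in arbitrary dimension are well known.

\begin{example}\label{ex}
Let $0<p=1-q<1$. The coefficients $s_k=p^{k-1}$, $k\geqslant1$, give the
polynomial $-q/p+p^{-1}\prod(1+p\theta_i)$ of \cite{B06}. The coefficients
$s_k=p^k+kqp^{k-1}$ correspond to the squares of Gaussian variables with common
correlation $q$, see \cite{MV}. Both examples are infinitely divisible.
\end{example}

The algorithms of \cite{BP} treat infinitely divisible mgds in dimensions
$2,3,4$. In arbitrary dimension they treat the Markovian case and the first
polynomial of Example \ref{ex}. To obtain a symmetric test case in dimension
$4$, Section 7.3 of \cite{BP} solves the inequalities of Theorem \ref{thB} by
hand. This suggests the following question. \emph{Which symmetric affine
polynomials can be continued to every dimension, as in Example \ref{ex}, and how
far can the others be continued?} We do not assume infinite divisibility, so
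Theorem \ref{thB} is not available.

We prove that, for a fixed shape, the continuation to every dimension exists if
and only if
\begin{equation}\label{rec}
s_{k+1}=p\,s_k+\int t^k\,M(\mathrm dt),\qquad k=0,1,\ldots,
\end{equation}
for some $p\in[0,1]$ and some positive measure $M$ of mass $1-p$ on $[0,p]$.
These polynomials admit every shape, so infinite exchangeability forces infinite
divisibility. For any other symmetric polynomial, a symmetric continuation to a
large dimension $n$ needs a shape at least proportional to $n$.

Mai \cite{Mai} surveys the infinite extendibility problem for other families of
distributions. For $p>0$, condition (\ref{rec}) says that $s_k/p^k$ is completely
alternating, and such sequences also govern the Marshall--Olkin family
\cite[Section 4]{Mai}. In the determinantal case, Huang and Oeding \cite{HO}
described the matrices whose principal minors depend only on their size. We will
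see that these account only for the point masses $M$.

Linear lower bounds on the shape are known for certain polynomials of bounded
degree. For the elementary symmetric polynomial of degree $r\geqslant2$ in $n$
variables, $\lambda\geqslant(n-r)/2$ is necessary. This is due to Scott and Sokal
\cite{SS} for $r=2$ and to Kozhasov, Micha\l ek and Sturmfels
\cite[Theorem 6.6]{KMS} in general. Wei \cite[Theorem 1.2]{Wei} proved
$n\leqslant r+\lambda r(r-1)$ for complete homogeneous hyperbolic polynomials of
degree $r$. Neither bound forces $\lambda$ to grow when the degree equals the
dimension, as it does in \cite{BP}. Our result has no restriction on the degree
and identifies all the exceptions. On the other hand, its constant is not
explicit.

Section 2 constructs the family (\ref{rec}) and gives a simulation algorithm.
Section 3 leads to the main result, Theorem \ref{main}. Section 4 applies it to
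infinite sequences, to extensions, to dimensions $3$ and $4$, and to
determinants. Appendix A contains the proofs, in the order of the statements.

\section{A family of exchangeable multivariate gamma distributions}

\begin{definition}
Let $\mathcal M$ be the set of pairs $(p,M)$, where $p\in[0,1]$ and $M$ is a
positive measure on $[0,p]$ of mass $q=1-p$. We denote by $s_k(p,M)$ the sequence
defined by $s_0=1$ and (\ref{rec}), and by $P_n^{p,M}$ the corresponding
polynomial (\ref{sym}) in $n$ variables.
\end{definition}

Example \ref{ex} corresponds to $M=q\delta_0$ and $M=q\delta_p$. The value $p=1$
gives independent coordinates. The value $p=0$ gives $1+\sum\theta_i$, that is,
equal coordinates. For the other values we have the following algorithm, in
which $\mathcal P$ denotes the Poisson distribution, $0^0=1$, and each draw uses
fresh randomness.

\begin{algorithm}\label{algo}
Simulation of $\bg_{(P_n^{p,M},\lambda)}$ for $0<p<1$.
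\begin{enumerate}
\item Draw $G\sim\gamma_{(1,\lambda)}$ and set $K_1=\cdots=K_n=0$.
\item For $i=1,\ldots,n$, draw $V_i\sim\mathcal P(qG/p)$ and repeat $V_i$ times:
\begin{itemize}
\item draw $t\sim M/q$, put $r=t/p$, and accept with probability $r^{i-1}$;
\item on acceptance, add $1$ to $K_i$ and, independently for each $j>i$, add $1$
to $K_j$ with probability $1-r$.
\end{itemize}
\item Draw $X_i\sim\gamma_{(p,\lambda+K_i)}$ for $i\in[n]$, and return
$(X_1,\ldots,X_n)$.
\end{enumerate}
\end{algorithm}

Step 2 is a sequential feature allocation of the Indian buffet type
\cite{GG,BPJ}. Mixtures of independent gamma variables as in Step 3 appear in
\cite{MR} and \cite{BP}.

\begin{theorem}\label{thexist}
Let $(p,M)\in\mathcal M$. For all $n\geqslant1$, $\lambda>0$ and
$\kappa\geqslant0$, the distribution $\bg_{(P_n^{p,M},\lambda,\kappa)}$ exists and
is infinitely divisible. The sequence $(s_k(p,M))_{k\geqslant0}$ determines
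$(p,M)$. For $0<p<1$, Algorithm \ref{algo} is exact. It can be run with an
expected number $O(n(1+\lambda q/p))$ of univariate draws, those from $M/q$
included.
\end{theorem}

\section{Laplace transform in large dimension}

We begin with a lemma that does not require symmetry.

\begin{lemma}\label{lembasic}
If $\bg_{(P,\lambda,\kappa)}$ exists, then $P$ has no zero in
$\{\bt\in\C^n:\Re\theta_i\geqslant0\text{ for all }i\}$. Formula (\ref{Lt}) holds
on this set, with the continuous logarithms that vanish at the origin. Moreover,
$0\leqslant p_T\leqslant e^{(1+\kappa)|T|}$.
\end{lemma}

Up to Theorem \ref{main} we fix $\kappa\geqslant0$ and make the following
assumption.
\begin{quote}
(H) For $n$ in an infinite set of integers, $P_n$ is a symmetric affine
polynomial in $n$ variables with coefficients $s_k^{(n)}$, and
$\bg_{(P_n,\lambda(n),\kappa)}$ exists. As $n\to\infty$, we have
$\lambda(n)/n\to0$ and $s_k^{(n)}\to s_k$ for every $k$.
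\end{quote}
For an entire function $g(t)=\sum g_kt^k$, put
\[
\sigma_n(g)=\sum_{k\leqslant n}g_ks_k^{(n)},\qquad
\sigma(g)=\sum_{k\geqslant0}g_ks_k.
\]
Then $P_n(\bt)=\sigma_n\big(\prod(1+\theta_it)\big)$. Convergence of entire
functions always means locally uniform convergence. By Lemma \ref{lembasic} and
Cauchy's estimates, $\sigma$ is continuous, and $\sigma_n(h_n)\to\sigma(h)$
whenever $h_n\to h$. Let $\mathcal Q$ be the set of finite products
$\prod(1+\theta_it)$ with all $\theta_i\geqslant0$.

\begin{lemma}\label{lemp}
Under {\rm(H)}, the sequence $(s_k)$ is non-increasing, and there is $p\in[0,1]$
such that
\begin{equation}\label{limp}
\frac{\sigma(h_me^{\alpha_mt})}{\sigma(e^{\alpha_mt})}\longrightarrow h(p)
\qquad\text{whenever }h_m\to h\text{ and }\alpha_m\to+\infty.
\end{equation}
If $p>0$, then $s_k>0$ for all $k$.
\end{lemma}

\begin{definition}
A real entire function $g$ is \emph{admissible} if $g(p)>0$ and
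$\sigma(ge^{\alpha t})>0$ for all $\alpha\geqslant0$. We denote by $\mathcal G$ the
closure of the set of functions $c\,Q(t)e^{\alpha t+\beta t^2}$ with $c>0$,
$Q\in\mathcal Q$, $\alpha\in\R$ and $\beta>0$.
\end{definition}

The next proposition is the only place where $\lambda(n)=o(n)$ is needed. It is
obtained by tilting the distribution by an empirical mean and an empirical
variance. The difficulty is that the tilt of the mean may lie outside the domain
of the Lt.

\begin{proposition}\label{propconc}
Under {\rm(H)}, the following statements hold.
\begin{enumerate}
\item[\rm(i)] The admissible functions form an open subset of the real entire
functions.
\item[\rm(ii)] The set $\mathcal G$ is closed under multiplication. It contains
$t^je^{\phi(t)}$ for every integer $j\geqslant0$ and every real polynomial $\phi$
of degree at most $3$ whose coefficient of $t^3$ is non-negative.
\item[\rm(iii)] If $g\in\mathcal G$ is admissible, the Hessian of
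$(\alpha,\beta)\mapsto\log\sigma(ge^{\alpha t+\beta t^2})$ at $(0,0)$ is negative
semidefinite.
\end{enumerate}
\end{proposition}

From now on we write
\[
x=p-t,\qquad \mu(h)=-\sigma(xh),
\]
and regard a function of $x$ as a function of $t$. Since
$\mu(t^k)=s_{k+1}-ps_k$, our goal is to show that $\mu$ is a positive measure
carried by $0\leqslant t\leqslant p$.

\begin{lemma}\label{lemquad}
Under {\rm(H)}, let $g\in\mathcal G$ be admissible. Then $\mu(\ell g)\geqslant0$
for every polynomial $\ell(x)$ of degree at most $2$ that is non-negative for
$x\geqslant0$.
\end{lemma}

Let $\mathcal C$ be the convex set of cubics $\psi(x)=x\,r(x)$, where $r$ is a
monic quadratic that is positive on $\R$.

\begin{lemma}\label{lemcubic}
Under {\rm(H)}, suppose that $p>0$. Let $\psi\in\mathcal C$ and let $j\geqslant0$
be an integer. Then $t^je^{-A\psi}$ is an admissible element of $\mathcal G$ for
every $A\geqslant0$. For $i=0,1,2$, the quantity $\mu(x^it^je^{-A\psi})$ grows at
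most polynomially in $A$.
\end{lemma}

These cubic exponentials suffice to recover the Cauchy transform of $\mu$. This
gives the main theorem.

\begin{theorem}\label{main}
Fix $\kappa\geqslant0$. For infinitely many $n$, let $P_n$ be a symmetric affine
polynomial {\rm(\ref{sym})} in $n$ variables, with coefficients $s_k^{(n)}$, such
that $\bg_{(P_n,\lambda(n),\kappa)}$ exists. If $\lambda(n)/n\to0$, there is
$(p,M)\in\mathcal M$ such that, along a subsequence,
\[
s_k^{(n)}\longrightarrow s_k(p,M)\qquad\text{for every }k.
\]
\end{theorem}

\section{Applications of the main results}

\subsection{Infinite sequences}

\begin{corollary}\label{corinf}
Fix $\lambda>0$ and $\kappa\geqslant0$. Let $(X_i)_{i\geqslant1}$ be a sequence
such that, for each $n$, $(X_1,\ldots,X_n)\sim\bg_{(P_n,\lambda,\kappa)}$ for some
affine polynomial $P_n$ with $p_1=\cdots=p_n=1$.
\begin{enumerate}
\item[\rm(i)] If the sequence is exchangeable, there is a unique
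$(p,M)\in\mathcal M$ such that $P_n=P_n^{p,M}$ for all $n$. In particular, the
sequence is infinitely divisible. Every pair in $\mathcal M$ occurs.
\item[\rm(ii)] Without any symmetry assumption, there are indices
$i_1<i_2<\cdots$ and $(p,M)\in\mathcal M$ such that, for each $n$, the
distribution of $(X_{i_{m+1}},\ldots,X_{i_{m+n}})$ tends to
$\bg_{(P_n^{p,M},\lambda,\kappa)}$ as $m\to\infty$.
\end{enumerate}
\end{corollary}

The existence of asymptotically exchangeable subsequences is classical
\cite{Al}. What (ii) adds is the form of the limit.

\subsection{Extensions of a given polynomial}

A \emph{symmetric extension} of $P_d$ is a symmetric affine polynomial $P_n$,
$n\geqslant d$, that reduces to $P_d$ when $\theta_{d+1}=\cdots=\theta_n=0$. Thus
we consider only extensions within the gamma family.

\begin{corollary}\label{cordich}
Let $P_d$ be a polynomial {\rm(\ref{sym})} in $d$ variables, and let
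$\kappa\geqslant0$. Exactly one of the following statements holds.
\begin{enumerate}
\item[\rm(i)] $P_d=P_d^{p,M}$ for some $(p,M)\in\mathcal M$. In this case, for
every $n\geqslant d$, it has a symmetric extension $P_n$ such that
$\bg_{(P_n,\lambda,\kappa)}$ exists for all $\lambda>0$.
\item[\rm(ii)] There is $C=C(P_d,\kappa)$ such that $n\leqslant C(1+\lambda)$
whenever $P_n$ is a symmetric extension of $P_d$ and
$\bg_{(P_n,\lambda,\kappa)}$ exists.
\end{enumerate}
\end{corollary}

\begin{remark}\label{remsharp}
The linear order in (ii) is attained. The polynomial $P_3$ with $s_2=1/2$ and
$s_3=0$ is in case (ii). Its extension by $s_k=0$, $k>3$, defines an mgd for all
$\lambda\geqslant(n-1)/2$. In particular, $o(n)$ cannot be replaced by $O(n)$ in
Theorem \ref{main}.
\end{remark}

\subsection{The cases $d=3$ and $d=4$}

In dimension $3$, the two families of Example \ref{ex} are the extreme cases. Put
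$\rho=1-s_2$, which is the correlation between two coordinates of the mgd.

\begin{corollary}\label{cor3}
The polynomial $P_3$ is in case {\rm(i)} of Corollary \ref{cordich} if and only if
\[
0\leqslant\rho\leqslant1\qquad\text{and}\qquad
1-3\rho+2\rho^{3/2}\leqslant s_3\leqslant(1-\rho)^2.
\]
The lower bound is attained by $M=q\delta_p$, and the upper bound by
$M=q\delta_0$.
\end{corollary}

\begin{remark}\label{rem4}
The infinitely divisible mgd simulated in \cite[Section 7.3]{BP} has, before
rescaling, $(s_1,s_2,s_3,s_4)=(4.75,\,3.5,\,2,\,1)$. It is in case (ii).
\end{remark}

\subsection{The determinantal case}

Let $D_{\bt}$ be the diagonal matrix with entries $\theta_i$. An mgd is
\emph{permanental} if $P(\bt)=\det(I_n+D_{\bt}R)$ for some matrix $R$, not
necessarily symmetric.

\begin{corollary}\label{cordet}
Let $(p,M)\in\mathcal M$. If $M$ is carried by one point, then
$\bg_{(P_n^{p,M},\lambda)}$ is permanental for every $n$. Otherwise it is not
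permanental for any $n\geqslant5$.
\end{corollary}

\section*{Appendix A\quad Proofs}

\begin{proof}[Proof of Theorem \ref{thexist}]
If $p>0$, then (\ref{rec}) gives $p^k\leqslant s_k\leqslant p^k+kqp^{k-1}$. If
$p=0$, then $s_k=0$ for $k\geqslant2$. Hence $p=\lim s_k^{1/k}$, and (\ref{rec})
then gives the moments of $M$. This proves uniqueness.

For a polynomial $h$, put
\begin{equation}\label{sigmaM}
\sigma_{p,M}(h)=h(p)+\int\frac{h(p)-h(t)}{p-t}\,M(\mathrm dt),
\end{equation}
the quotient being $h'(p)$ at $t=p$. We have $\sigma_{p,M}(1)=1$ and
$\sigma_{p,M}((t-p)h)=\int h\,\mathrm dM$. Therefore $\sigma_{p,M}(t^k)=s_k$ and
$P_n^{p,M}(\bt)=\sigma_{p,M}\big(\prod(1+\theta_it)\big)$.

The mgd clearly exists for $p=0$ and $p=1$, so let $0<p<1$. Put
$u_i=(1+p\theta_i)^{-1}$ and $r=t/p$, so that $(1+t\theta_i)u_i=r+(1-r)u_i$.
Expanding the product according to the first factor in which $(1-r)u_i$ is
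chosen, we get the polynomial identity
\[
\frac{1-\prod_{i}(r+(1-r)u_i)}{1-r}
=\sum_{i=1}^nr^{i-1}\Big[1-u_i\prod_{j>i}(r+(1-r)u_j)\Big].
\]
Let $\chi$ be the integral of the right-hand side against $M/p$. By
(\ref{sigmaM}), $P_n^{p,M}\prod u_i=1+\chi$. In Algorithm \ref{algo}, the compound
Poisson formula gives $\E(\prod u_i^{K_i}\mid G)=e^{-G\chi}$. The output
therefore has Lt
\[
\E\prod u_i^{\lambda+K_i}=(1+\chi)^{-\lambda}\prod u_i^{\lambda}
=(P_n^{p,M})^{-\lambda}.
\]
As in \cite{B16}, adding independent $\gamma_{(1,\kappa\lambda)}$ variables gives
the mfgd. Since $\lambda$ is arbitrary, these distributions are infinitely
divisible.

The indices $j$ to be incremented in Step 2 can be found by geometric skips. The
number of draws is then $O(n+\sum V_i+\sum K_i)$. We have $\E V_i=\lambda q/p$,
and $\lambda=\E X_i=p(\lambda+\E K_i)$ gives $\E K_i=\lambda q/p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lembasic}]
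The margins are gamma distributions of mean $(1+\kappa)\lambda$. Hence the Lt $L$
is holomorphic on a tube $\{\Re\theta_i>-\varepsilon\text{ for all }i\}$. The
function $H=L\prod(1+\theta_i)^{\kappa\lambda}$ satisfies
$P\,\mathrm dH=-\lambda H\,\mathrm dP$ near $0$, and so on the whole tube. Suppose
that $P$ has a zero in the tube, and restrict to the complex line joining it to
$0$. Then $H'/H$ has a negative residue there, which is impossible for a
holomorphic $H$. Thus $P$ has no zero, and (\ref{Lt}) extends by analytic
continuation.

In particular $P>0$ on $[0,\infty)^n$, so
$p_T=\lim_{u\to\infty}u^{-|T|}P(u\mathbf 1_T)\geqslant0$. Jensen's inequality
gives $P(\mathbf 1_T)^{-\lambda}\geqslant L(\mathbf 1_T)\geqslant
e^{-(1+\kappa)\lambda|T|}$, and $p_T\leqslant P(\mathbf 1_T)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemp}]
Let $Q=\prod_{i\leqslant m}(1+\theta_it)\in\mathcal Q$, and note that
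$\sigma(Q)\geqslant1$. Put $a=\sigma_n(tQ)/\sigma_n(Q)$ and
$b=\sigma_n(t^2Q)/\sigma_n(Q)$. Tilt the distribution by
$\exp(-\sum_{i\leqslant m}\theta_iX_i)$. By (\ref{Lt}), the remaining coordinates
then have variances $\lambda(n)(a^2+\kappa)$ and covariances
$\lambda(n)(a^2-b)$. Their sum has a non-negative variance, so
$a^2+\kappa+(n-m-1)(a^2-b)\geqslant0$. Letting $n\to\infty$, we obtain
\[
\sigma(Q)\sigma(t^2Q)\leqslant\sigma(tQ)^2.
\]
This says that $\sigma(tQ)/\sigma(Q)$ does not increase when $Q$ is multiplied by
$1+\theta t$ with $\theta\geqslant0$. Hence
$\sigma(tQ_1Q_2)\sigma(Q_1)\leqslant\sigma(tQ_1)\sigma(Q_1Q_2)$ for
$Q_1,Q_2\in\mathcal Q$. Take $Q_1=(1+\theta t)^k$ and $Q_2=(1+\theta t)^j$, and
let $\theta\to\infty$. We get
\[
s_{k+j+1}\,s_k\leqslant s_{k+1}\,s_{k+j}.
\]
If all $s_k$ are positive, the ratios $s_{k+1}/s_k$ therefore decrease from $1$
to a limit, which we call $p$. Otherwise the sequence is non-increasing up to its
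first zero and vanishes afterwards, and we put $p=0$.

In both cases $s_{k+j}\leqslant s_k$. For $g=\sum g_jt^j$ and $\alpha\geqslant0$,
this gives $|\sigma(ge^{\alpha t})|\leqslant\sigma(e^{\alpha t})\sum|g_j|$. So it
suffices to prove (\ref{limp}) for $h_m=h=t^j$. In the first case, the quotient is
an average of the numbers $s_{k+j}/s_k$, which tend to $p^j$. Its weights are
proportional to $s_k\alpha_m^k/k!$, and the weight of any fixed $k$ tends to $0$.
In the second case, the quotient is $f^{(j)}(\alpha_m)/f(\alpha_m)$ for a
polynomial $f$. In both cases the limit is $p^j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propconc}]
(i) Let $h_m\to g$, with $g$ admissible. Then $h_m(p)>0$ for large $m$. Suppose
that $\sigma(h_me^{\alpha_mt})\leqslant0$ with $\alpha_m\geqslant0$ for infinitely
many $m$. A finite limit point of $(\alpha_m)$ contradicts the continuity of
$\sigma$, and an infinite one contradicts (\ref{limp}).

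(ii) Closure under multiplication is clear, and
$t=\lim_{\theta\to\infty}(1+\theta t)/\theta$. Let $\gamma>0$ and
$\theta=(3\gamma/m)^{1/3}$. As $m\to\infty$, we have $m\theta^4\to0$, so
\[
(1+\theta t)^m\exp\big[(\alpha-m\theta)t+(\beta+m\theta^2/2)t^2\big]
\longrightarrow\exp(\alpha t+\beta t^2+\gamma t^3).
\]
Since $m\theta^2\to\infty$, the limit belongs to $\mathcal G$ for all real
$\alpha$ and $\beta$. The case $\gamma=0$ follows because $\mathcal G$ is closed.

(iii) We proceed in four steps.

\textbf{First step: reduction.} By (i) and continuity, we may assume that
$g=Qe^{\alpha_0t+\beta_0t^2}$, with $\beta_0>0$ and
$Q=\prod_{i\leqslant m}(1+\theta_it)\in\mathcal Q$. Taking convolution powers, we
may replace $\lambda(n)$ by $\lambda(n)\lceil\sqrt n/\lambda(n)\rceil$. So we
assume that $\lambda=\lambda(n)\to\infty$ and $\lambda=o(n)$.

Put $\Phi(\alpha,\beta)=\sigma(Qe^{\alpha t+\beta t^2})$ and
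$\alpha_1=|\alpha_0|+1$. Let $D$ be the open $\eta$-neighbourhood of
$[\alpha_0,\alpha_1]$ in $\C$, and let $I=(\beta_0-\eta,\beta_0+\eta)$. Since $g$
is admissible, we can choose $0<\eta<\min(1,\beta_0)$ so that $\Re\Phi>0$ on
$\overline D\times\overline I$. Let $B\subset D$ be the closed disc of centre
$\alpha_1$ and radius $\eta/2$. With the principal logarithm, put
\[
\Psi(\alpha,\beta)=\log\Phi(\alpha,\beta)+\kappa\,(\log Q(1)+\alpha+\beta).
\]
It suffices to show that $\Psi$ is midpoint concave on $(D\cap\R)\times I$.

\textbf{Second step: tilting.} Let $N=\lfloor(n-m)/3\rfloor$. Take a vector with
distribution $\bg_{(P_n,\lambda,\kappa)}$, and name $m+3N$ of its coordinates
$X_1,\ldots,X_m$ and $Y_j,Z_j,Z_j'$, $j\in[N]$. Put
\[
U=\frac1N\sum_jY_j,\qquad V=\frac1{2N}\sum_j(Z_j-Z_j')^2,\qquad
J(\alpha,\beta)=\E\exp\Big(-\sum_i\theta_iX_i-\alpha U-\beta V\Big),
\]
for $\Re\alpha>0$ and $\beta\in I$. Fix $\beta\in I$, and let $\xi_1,\ldots,\xi_N$
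be independent centred Gaussian variables of variance $\beta/N$. The usual
Gaussian linearisation
$e^{-\beta V}=\E_\xi\exp(-\mathrm i\sum\xi_j(Z_j-Z_j'))$ gives
$J(\alpha,\beta)=\E_\xi L_\xi(\alpha)$. Here $L_\xi(\alpha)$ is the Lt with the
arguments $\theta_i,\alpha/N,\mathrm i\xi_j,-\mathrm i\xi_j$ for
$X_i,Y_j,Z_j,Z_j'$, and $0$ for the other coordinates. Thus
$|L_\xi(\alpha)|\leqslant1$. The value of $P_n$ at this point is
$\sigma_n(h_{\alpha,\xi})$, where
\[
h_{\alpha,\xi}(t)=Q(t)\,(1+\alpha t/N)^N\prod_j(1+\xi_j^2t^2).
\]

Let $\varepsilon=(\lambda/N)^{1/4}$, which tends to $0$. Let $E$ be the event
that $|\sum\xi_j^2-\beta|\leqslant\varepsilon$ and
$\max\xi_j^2\leqslant\varepsilon$. The chi-square and Gaussian tail bounds give,
for some $c>0$,
\begin{equation}\label{tail}
\mathbb P(E^c)\leqslant(2N+2)e^{-cN\varepsilon^2}=(2N+2)e^{-c\sqrt{N\lambda}}
=O(e^{-A\lambda})\qquad\text{for every }A>0.
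\end{equation}
On $E$ we have $\sum\xi_j^4\leqslant\varepsilon(\beta+\varepsilon)$. Hence
$h_{\alpha,\xi}\to Qe^{\alpha t+\beta t^2}$, uniformly in $\alpha\in D$ and
$\xi\in E$. For large $n$ and $\xi\in E$, the function
\[
\Psi_\xi(\alpha)=\log\sigma_n(h_{\alpha,\xi})+\kappa\log h_{\alpha,\xi}(1),
\]
with principal logarithms, is therefore holomorphic on $D$ and real on
$D\cap\R$. It tends uniformly to $\Psi(\alpha,\beta)$.

For real $\alpha>0$, the number $\sigma_n(h_{\alpha,\tau\xi})$ is real and, by
Lemma \ref{lembasic}, non-zero for $0\leqslant\tau\leqslant1$. So its continuous
logarithm is real, and $L_\xi(\alpha)=e^{-\lambda\Psi_\xi(\alpha)}$. By analytic
continuation, this equality holds on $D\cap\{\Re\alpha>0\}$.

Define $F(\alpha,\beta)=\E_\xi\big(\mathbf 1_Ee^{-\lambda\Psi_\xi(\alpha)}\big)$
for $\alpha\in D$. For each fixed $\beta\in I$, there is a constant $C$ such that
the following hold as $n\to\infty$:
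\begin{enumerate}
\item[(a)] $F(\cdot,\beta)$ is holomorphic on $D$ and bounded by $e^{C\lambda}$;
\item[(b)] for $\alpha\in D\cap\R$, we have
$F(\alpha,\beta)\geqslant e^{-C\lambda}$ and
$\lambda^{-1}\log F(\alpha,\beta)\to-\Psi(\alpha,\beta)$;
\item[(c)] $\sup_B|F(\cdot,\beta)-J(\cdot,\beta)|=O(e^{-A\lambda})$ for every
$A>0$, by (\ref{tail}).
\end{enumerate}

\textbf{Third step: passing from $B$ to $D$.} Let $a\in D$. The two constants
theorem \cite[Section 4.3]{Ra} gives $\omega\in(0,1]$ such that
$|h(a)|\leqslant\|h\|_B^\omega\|h\|_D^{1-\omega}$ for all $h\in H^\infty(D)$, with
supremum norms. Put $\nu=(1-\omega)/\omega$. The weighted arithmetic--geometric
mean inequality gives
\[
|h(a)|\leqslant\delta^{-\nu}\|h\|_B+\delta\|h\|_D,\qquad0<\delta<1.
\]
Apply the Hahn--Banach theorem in $C(B)\oplus H^\infty(D)$, normed as on the
right-hand side, to the functional $(h|_B,h)\mapsto h(a)$. We obtain a complex
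measure $\pi$ on $B$ such that
\begin{equation}\label{HB}
\|\pi\|\leqslant\delta^{-\nu},\qquad
\Big|h(a)-\int h\,\mathrm d\pi\Big|\leqslant\delta\|h\|_D
\quad\text{for all }h\in H^\infty(D).
\end{equation}

\textbf{Fourth step: the Cauchy--Schwarz inequality.} Fix $(a_1,b_1)$ and
$(a_2,b_2)$ in $(D\cap\R)\times I$, and put $b_{ij}=(b_i+b_j)/2$. Choose $C>0$
valid for the three values $b_{ij}$. Let $\pi_1,\pi_2$ be given by (\ref{HB}) for
$a_1,a_2$ and $\delta=e^{-(2C+1)\lambda}$. The sets $B$ and $D$ are convex and
invariant under conjugation, so we can define
\[
W_{ij}=F\Big(\frac{a_i+a_j}2,b_{ij}\Big),\qquad
W'_{ij}=\iint F\Big(\frac{z+\bar w}2,b_{ij}\Big)
\pi_i(\mathrm dz)\,\overline{\pi_j}(\mathrm dw).
\]
Define $W''_{ij}$ like $W'_{ij}$, with $J$ in place of $F$. Using (a) and applying
(\ref{HB}) once in each variable, we get
$|W_{ij}-W'_{ij}|\leqslant3\delta e^{C\lambda}$. By (c) and the bounds on
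$\|\pi_i\|$, we have $|W'_{ij}-W''_{ij}|=O(e^{-A\lambda})$ for every $A$. The lower
bound in (b) now gives $W''_{ij}=(1+o(1))W_{ij}$.

On the other hand, $W''$ is a Gram matrix:
\[
W''_{ij}=\E\big(e^{-\sum_l\theta_lX_l}H_i\overline{H_j}\big),\qquad
H_i=e^{-b_iV/2}\int e^{-zU/2}\,\pi_i(\mathrm dz).
\]
Hence $W_{12}^2\leqslant(1+o(1))W_{11}W_{22}$. We take logarithms, divide by
$\lambda$ and use (b). This gives
$2\Psi\big(\frac{a_1+a_2}2,b_{12}\big)\geqslant\Psi(a_1,b_1)+\Psi(a_2,b_2)$, as
required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemquad}]
For $\alpha\geqslant0$, put $f(\alpha)=\sigma(ge^{-\alpha x})>0$ and
\[
u=f'/f,\qquad v=f''/f,\qquad w=f'^2-ff''.
\]
By (\ref{limp}), $u$ and $v$ tend to $0$ as $\alpha\to\infty$. Each function
$ge^{-\alpha x}$ is an admissible element of $\mathcal G$. We apply Proposition
\ref{propconc}(iii) to it. Replacing $t,t^2$ by $-x,x^2$ there only changes the
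variables linearly and adds a linear term. The Hessian becomes
\[
\frac1{f^2}\begin{pmatrix}ff''-f'^2&ff'''-f'f''\\ ff'''-f'f''&ff''''-f''^2\end{pmatrix}
=-\frac1{f^2}\begin{pmatrix}w&w'\\ w'&w''\end{pmatrix}.
\]
Thus $w\geqslant0$, and $\log w$ is convex on every interval where $w>0$. A convex
function cannot tend to $-\infty$ at a finite point. So either $w\equiv0$ or
$w>0$ on $[0,\infty)$. Note that $u'=-w/f^2$ and $v'=-w'/f^2$. We claim that
\begin{equation}\label{signs}
f'\geqslant0,\qquad f''\leqslant0,\qquad f'''\geqslant0,\qquad
f'f'''\geqslant f''^2.
\end{equation}

If $w\equiv0$, then $u\equiv0$ and (\ref{signs}) is trivial. Suppose that $w>0$.
Then $u$ decreases strictly to $0$, so $f'>0$. The function $a=w'/w$ is
non-decreasing. Since $\log f=o(\alpha)$, the function $w=f^2(u^2-v)$ cannot grow
exponentially. Hence $a\leqslant0$, and $a$ is bounded. It follows that
$v'=au'\geqslant0$, so $v\leqslant0$.

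Now put $b=au-v$. We have $b'=a'u\geqslant0$ and $b\to0$, so $b\leqslant0$.
Therefore
\[
(f'f'''-f''^2)/f^2=uv'-vu'=u'b\geqslant0,
\]
which completes the proof of (\ref{signs}).

Finally, $f'(0)=\mu(g)$, $f''(0)=-\mu(xg)$ and $f'''(0)=\mu(x^2g)$. So
(\ref{signs}) proves the lemma for $\ell=1$, $\ell=x$ and $\ell=(x-c)^2$,
$c\in\R$. Every $\ell$ in the statement is a non-negative combination of these.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemcubic}]
Write $\psi=xr(x)$ and $g_A=t^je^{-A\psi}$. The coefficient of $t^3$ in $-A\psi$
is $A$, so $g_A\in\mathcal G$. The value of $g_A$ at $t=p$ is $p^j>0$, and $g_0$
is admissible by Lemma \ref{lemp}. Suppose that some $g_A$ is not admissible. By
Proposition \ref{propconc}(i), there is a smallest such value $A^*>0$. For
$A<A^*$ and $\alpha\geqslant0$, Lemma \ref{lemquad} gives
\[
\frac{\partial}{\partial A}\sigma(g_Ae^{\alpha t})
=\mu(r\,g_Ae^{\alpha t})\geqslant0.
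\]
Hence $\sigma(g_{A^*}e^{\alpha t})\geqslant\sigma(g_0e^{\alpha t})>0$ for all
$\alpha\geqslant0$, a contradiction.

Both $g_A$ and $tg_A=(p-x)g_A$ are thus admissible, and Lemma \ref{lemquad} gives
\begin{equation}\label{chain}
0\leqslant\mu(x^2g_A)\leqslant p\,\mu(xg_A)\leqslant p^2\mu(g_A).
\end{equation}
Choose $\varepsilon>0$ with $\psi-\varepsilon x\in\mathcal C$. The function
$f(\alpha)=\sigma(t^je^{-A(\psi-\varepsilon x)}e^{-\alpha x})$ is positive on
$[0,\infty)$, and it is concave there by (\ref{signs}). So
$\alpha f'(\alpha)\leqslant f(\alpha)$. At $\alpha=A\varepsilon$, this reads
$\mu(g_A)\leqslant\sigma(g_A)/(A\varepsilon)$. With (\ref{chain}) we obtain
\[
\frac{\mathrm d}{\mathrm dA}\sigma(g_A)=\mu(rg_A)\leqslant\frac CA\,\sigma(g_A),
\]
where $C$ does not depend on $A$. Hence $\sigma(g_A)=O(A^C)$ as $A\to\infty$, and
the same bound holds for the terms of (\ref{chain}).
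\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{lembasic} and a diagonal argument, we may assume (H). If $p=0$,
Lemma \ref{lemquad} with $g=1$ gives $0\leqslant\mu(x)=-s_2$. Then $s_k=0$ for all
$k\geqslant2$, and $s_k=s_k(0,\delta_0)$.

Suppose now that $p>0$. Fix $j\in\{0,1\}$ and put $\mu_j(h)=\mu(t^jh)$. The disc
$\Delta=\{|x|\leqslant3\}$ contains $\{|t|\leqslant2\}$, and
$0\leqslant s_k\leqslant1$. So $\mu_j$ is defined on the functions holomorphic near
$\Delta$, and it is continuous for the supremum norm on $\Delta$. Consider the
Cauchy transform
\begin{equation}\label{cauchy}
S(z)=\mu_j\Big(\frac1{x-z}\Big)=-\sum_{k\geqslant0}\frac{\mu_j(x^k)}{z^{k+1}},
\qquad|z|>3.
\end{equation}

\textbf{First step: local continuations.} For $\psi\in\mathcal C$, let
$h_z(x)=(\psi(x)-\psi(z))/(x-z)$, which is a quadratic in $x$. By Lemma
\ref{lemcubic},
\[
S_\psi(z)=\int_0^\infty e^{A\psi(z)}\mu_j(h_ze^{-A\psi})\,\mathrm dA
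\]
is holomorphic on $\Omega_\psi=\{z:\Re\psi(z)<0\}$. Call $z$ \emph{remote} for
$\psi$ if $\Re\psi(z)<-\max_\Delta|\psi|$. For such $z$, the integral
$\int_0^\infty h_z(x)e^{-A(\psi(x)-\psi(z))}\mathrm dA$ converges uniformly on
$\Delta$ to $1/(x-z)$. Hence $S_\psi=S$ at remote points.

\textbf{Second step: gluing.} Let $z\in\Omega_\psi$. By following a root $\zeta$
of $\psi(\zeta)=\psi(z)-u$ continuously as $u$ increases from $0$, we join $z$ to
a remote point by a compact path in $\Omega_\psi$. If
$\widetilde\psi\in\mathcal C$ is close to $\psi$, this path lies in
$\Omega_{\widetilde\psi}$ and its endpoint is remote for $\widetilde\psi$. Then
$S_\psi=S_{\widetilde\psi}$ near the endpoint, and so along the whole path.

Thus $\psi\mapsto S_\psi(z)$ is locally constant on
$\{\psi\in\mathcal C:\Re\psi(z)<0\}$. This set is convex, so the map is constant.
The functions $S_\psi$ therefore define a single holomorphic function
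$\widetilde S$ on $\Omega=\bigcup\Omega_\psi$.

\textbf{Third step: positivity.} The set $\Omega$ contains $(-\infty,0)$, where
$\widetilde S$ is real, and it does not meet $[0,\infty)$. Let $z$ be non-real.
For $b>0$, put
\[
\psi(x)=(x-z)(x-\bar z)(x+b)-b|z|^2.
\]
Then $\psi(0)=0$, and the monic quadratic $\psi(x)/x$ tends to $(x-z)(x-\bar z)$
as $b\to0$. So $\psi\in\mathcal C$ for small $b$. Since $\psi(z)=-b|z|^2$, we have
$z\in\Omega$. Hence $\Omega=\C\smallsetminus[0,\infty)$. For this $\psi$ we have
$h_z(x)=(x-\bar z)(x+b)$, and Lemmas \ref{lemquad} and \ref{lemcubic} give
\[
\frac{\Im\widetilde S(z)}{\Im z}
=\int_0^\infty e^{-Ab|z|^2}\mu_j\big((x+b)e^{-A\psi}\big)\,\mathrm dA\geqslant0.
\]

\textbf{Fourth step: conclusion.} By the first step and the identity theorem,
$\widetilde S=S$ on the connected set $\{|z|>3\}\smallsetminus[0,\infty)$. So $S$
extends holomorphically to $\C\smallsetminus[0,3]$. It is real on
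$\R\smallsetminus[0,3]$, it is $O(1/|z|)$ at infinity, and its imaginary part is
non-negative in the upper half-plane. By Nevanlinna's representation theorem and
Stieltjes inversion \cite[Chapter 3]{Ak}, such a function equals
$\int(x-z)^{-1}m_j(\mathrm dx)$ for a finite positive measure $m_j$ on $[0,3]$.
Comparing with (\ref{cauchy}), we get $\mu_j(h)=\int h\,\mathrm dm_j$ for all
polynomials $h$.

The compactly supported measures $m_1$ and $(p-x)m_0$ have the same moments, so
they are equal. Both $m_0$ and $m_1$ are positive, so $m_0$ is carried by
$[0,p]$. Let $M$ be its image under $x\mapsto p-x$. Then
$\int t^k\,\mathrm dM=\mu(t^k)=s_{k+1}-ps_k$. This is (\ref{rec}), and $k=0$ shows
that $M$ has mass $1-p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corinf}]
The coefficient $p_T$ of $P_n$ does not depend on $n\geqslant\max T$.

(i) The polynomials $P_n$ are symmetric, so Theorem \ref{main} with
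$\lambda(n)=\lambda$ gives $(p,M)$. The remaining assertions follow from Theorem
\ref{thexist} and Kolmogorov's extension theorem.

(ii) For each $k$, the coefficients $p_T$ with $|T|=k$ are bounded, by Lemma
\ref{lembasic}. Ramsey's theorem and a diagonal argument give $i_1<i_2<\cdots$ and
numbers $s_k$ such that $p_T\to s_k$ when $T\subset\{i_1,i_2,\ldots\}$, $|T|=k$ and
$\min T\to\infty$. The vectors $(X_{i_{m+1}},\ldots,X_{i_{m+n}})$ have fixed gamma
margins, and their Lts converge. They therefore converge in distribution to the
mfgd of the polynomial (\ref{sym}) with these $s_k$. It remains to apply Theorem
\ref{main} to the limits.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cordich}]
In case (i), Theorem \ref{thexist} provides the extensions, so (ii) fails.
Conversely, if (ii) fails, there are symmetric extensions and shapes for which the
distribution exists and $n/(1+\lambda)\to\infty$. Their coefficients
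$s_0,\ldots,s_d$ are those of $P_d$. Theorem \ref{main} then gives
$P_d=P_d^{p,M}$.
\end{proof}

\begin{proof}[Proof of Remark \ref{remsharp}]
Since $s_3(p,M)\geqslant p^3$, the equality $s_3(p,M)=0$ forces $p=0$ and then
$s_2(p,M)=0$. So $P_3$ is in case (ii). The extension is
\[
P_n(\bt)=\Big(1+\frac12\sum\theta_i\Big)^2-\frac14\sum\theta_i^2.
\]
For $\lambda\geqslant(n-1)/2$, the function $(y_0^2-|\mathbf y|^2)^{-\lambda}$ on
the cone $y_0>|\mathbf y|$ of $\R^{n+1}$ is the Lt of a positive measure
\cite[Theorem 1.9]{SS}. We substitute $y_0=1+\frac12\sum\theta_i$ and
$\mathbf y=\bt/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
Let $(p,M)\in\mathcal M$. If $q=0$, then $\rho=0$ and $s_3=1$. Otherwise put
$w=1-t\in[q,1]$. Formula (\ref{rec}) gives
\[
\rho=\int w\,\mathrm dM\in[0,1],\qquad s_3=1-3\rho+\tau,\qquad
\tau=q\rho+\int w^2\,\mathrm dM.
\]
By the Cauchy--Schwarz inequality,
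$\tau\geqslant q\rho+\rho^2/q\geqslant2\rho^{3/2}$. Since $w^2\leqslant(1+q)w-q$,
we also have $\tau\leqslant\rho+\rho^2-(q-\rho)^2\leqslant\rho+\rho^2$. These are
the stated bounds.

Conversely, let $0<\rho\leqslant1$ and $w\in[\sqrt\rho,1]$. Take $q=\rho/w$ and
$M=q\delta_{1-w}$. Then $\tau=\rho(w+\rho/w)$, which runs from $2\rho^{3/2}$ at
$w=\sqrt\rho$ to $\rho+\rho^2$ at $w=1$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem4}]
Suppose that case (i) holds, and undo the rescaling. Then, for some real $p$, the
numbers $m_k=s_{k+1}-ps_k$, $k\leqslant3$, are moments of a positive measure on
$[0,\infty)$. This requires $m_1m_3\geqslant m_2^2$. But
\[
m_1m_3-m_2^2=(3.5-4.75p)(1-2p)-(2-3.5p)^2=-\tfrac14(11p^2-9p+2),
\]
which is negative for every real $p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cordet}]
Let $M=q\delta_a$. Take the matrix $R$ with $1$ on the diagonal, $1-a$ above it
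and $q$ below it. For $a<p$, its principal minors of size $k$ equal
$((1-a)p^k-qa^k)/(p-a)$, which is $s_k(p,M)$ by (\ref{sigmaM}). The case $a=p$
follows by continuity.

Conversely, suppose that $n\geqslant5$ and that, for each $k$, all principal minors
of size $k$ of an $n\times n$ matrix equal $s_k$. Then
$\det(s_{i+j})_{0\leqslant i,j\leqslant2}=0$, by \cite[Theorem 1.2(3)]{HO}. Pass to
the basis $1,x,x^2$, with $x=p-t$, and take a Schur complement. We find that the
quadratic form
\[
\ell\longmapsto\sigma_{p,M}(x\ell)^2-\sigma_{p,M}(x^2\ell^2)
=\Big(\int\ell\,\mathrm dM\Big)^2+\int x\ell^2\,\mathrm dM
\]
vanishes at some non-zero polynomial $\ell$ of degree at most $1$. The second term
shows that $M$ is carried by $p$ and the zero of $\ell$, if there is one. If these
were two distinct points of positive mass, the first term would be positive. Hence
$M$ is carried by one point.
\end{proof}

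\end{document}
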